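# A Property Testing Dichotomy for Frontier-Guarded Datalog under Set Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A property tester for a Boolean query uses completion and size queries to tell databases that falsify the query from databases that are far from doing so. The known classification results for this model allow facts to have multiplicities, and their dividing line is α-acyclicity. We show that on ordinary set databases the line lies at a weaker condition, which we call *set-acyclicity*. Our main result covers all Boolean, constant-free, frontier-guarded Datalog programs, and hence monadic Datalog and unions of conjunctive queries (UCQs), with self-joins and of any arity. Falsity of such a program is constant query testable on set databases if and only if the program is equivalent to a possibly infinite union of set-acyclic conjunctive queries. The criterion is decidable, and it is the same for one-sided and two-sided error. When it fails, one-sided testers need polynomially many queries, and for UCQs so do two-sided testers. The classification for bag databases follows as a special case.

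## 1 Introduction

When a database is too large to be scanned, one may settle for an answer that is correct up to a small change of the data. Property testing makes this precise. A tester has to accept the databases on which a Boolean query is false, and to reject those on which it stays true after deleting any $\varepsilon$-fraction of the facts. The basic problem is to determine the queries for which this takes a number of probes that is independent of the database.

Chen and Yoshida [8] introduced a model for this problem in which the tester can sample and count the completions of a partially specified tuple. They proved that falsity of a UCQ is constant query testable with one-sided error exactly if the UCQ is equivalent to an α-acyclic one. Adler, Lutz, Manière, Przybyłko and Schulze [1] took up recursion. They gave testers for two-way regular path queries and for certain α-acyclic monadic Datalog programs. They also ruled out one-sided testers for self-join free monadic programs that have no α-acyclic equivalent. Both papers work with bag databases, and their lower bounds use multiplicities. Adler et al. ask whether these bounds survive under set semantics, or whether some program is testable on sets but not on bags.

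The two semantics already differ on the conjunctive query (CQ)
$$\mathsf M(x)\wedge \mathsf R(x,y)\wedge \mathsf S(y,z)\wedge \mathsf T(z,x).\tag{1}$$
It is a cyclic core and thus hard on bags. A set database that is far from falsifying it contains linearly many fact-disjoint matches. Since a fact $\mathsf M(a)$ is present at most once, these matches use distinct values for $x$, most of which must have bounded degree. Sampling an $\mathsf M$-fact and two incident edges therefore finds a match with constant probability. In general, an atom acts as an approximate key for every atom that contains its variables. Such keys can be followed in one direction only, which leads to a directed form of acyclicity that we call set-acyclicity.

We prove that this is the only way in which set semantics helps. Falsity of a Boolean, constant-free, frontier-guarded Datalog program is constant query testable on set databases if and only if the program is a possibly infinite union of set-acyclic CQs (Theorem 3.3). In that case one-sided error suffices. Otherwise no constant number of queries is enough even with two-sided error, and one-sided testers need polynomially many. For UCQs the polynomial bound also holds with two-sided error (Theorem 3.4). To our knowledge, the classification under set semantics and the classification for two-sided error are both new even for CQs. Adding tuple identifiers reduces bags to sets, so we also obtain the bag classification for both kinds of error, including the cases left open in [1] (Corollary 6.2).

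For the upper bound, we show that deleting few facts cuts off the recursion of any frontier-guarded program at bounded depth. Most of the work is in the lower bound. We construct two set databases in which corresponding partial tuples have the same numbers of completions. One splits into fact-disjoint witnesses for the query. The other carries unsolvable linear systems that destroy all small witnesses. After a product with an orthogonality structure over a large finite field, a tester sees the same random tree in both.

*Related Work.* Alon et al. [2] proved a two-sided lower bound for triangle-freeness of simple graphs. On bounded-degree instances, constraint satisfaction problems of width one are constant query testable [15, 19]. Closest in spirit to our criterion is the characterization by Lachish et al. [16] of the finite families of forbidden subgraphs that are testable with one-sided error in graphs of bounded degeneracy. There, too, low-degree vertices let a tester stay inside one copy of a pattern; see also [10]. Nested atoms are known from resilience as domination [11], and our closure resembles the extension of a CQ by functional dependencies [7]. Proposition 5.7 is a directed analogue of the local-to-global consistency theorem of Beeri et al. [6], and we prove it with Tseitin systems as Atserias and Kolaitis do [4]. Locally acyclic covers of hypergraphs were constructed in [5, 17]. Ours must in addition respect keys and have exactly prescribed degrees.

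## 2 Preliminaries

*Databases.* We fix a finite schema whose arities lie between $1$ and $r$. Except in Section 6, a *database* is a finite **set** $D$ of facts. We write $\mathrm{adom}(D)$ for its set of constants, $[F]$ for the set of constants of a fact $F$, and $D[V]$ for $\{F\in D: [F]\subseteq V\}$. The notation $C\to D$ says that there is a homomorphism from $C$ to $D$. A *core* is a database all of whose endomorphisms are automorphisms.

*Queries.* A *query* $Q$ is a class of non-empty databases that is closed under homomorphisms, and $D\models Q$ means $D\in Q$. An infinite set of facts satisfies $Q$ if a finite subset does. We identify a CQ with its canonical database. We say that $Q$ is a *union of* CQs of some kind if for every $D\models Q$ there is a CQ $C$ of that kind with $C\to D$ and $C\models Q$. Such a union may be infinite, whereas a UCQ is finite.

*Datalog.* Programs are Boolean, contain no constants, and have non-empty rule bodies. A program $\Pi$ is *frontier-guarded* if in each rule the head variables, if any, occur together in an EDB atom of the body. A monadic program becomes frontier-guarded by adding guards in all possible ways. Let $I_t(D)$ be the set of IDB facts derived on $D$ within $t$ rounds. The query $\Pi^t$ defined by $\mathsf{goal}\in I_t(D)$ is a UCQ. Its disjuncts, for all $t$, are the *expansions* of $\Pi$.

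*Property Testing.* We use the model of [1, 8]. The tester names a relation and a tuple of constants and wildcards. A *completion* is a fact of $D$ in that relation that agrees with the tuple outside the wildcards. A *completion query* returns a uniformly random completion, or reports that there is none. A *size query* returns the number of completions. The tester only uses constants that were returned to it. (Our lower bounds name constants at random, so they persist if it may also guess names from a sufficiently large universe.)

A database $D$ is *$\varepsilon$-far* from falsifying $Q$ if more than $\varepsilon|D|$ facts must be deleted to make $Q$ false. An *$\varepsilon$-tester* accepts every $D\not\models Q$ and rejects every $\varepsilon$-far $D$, each with probability at least $2/3$. It has *one-sided error* if it never rejects a $D\not\models Q$. Falsity of $Q$ is *constant query testable* if for each $\varepsilon$ there is an $\varepsilon$-tester whose number of queries is bounded independently of $D$. Testing *needs polynomially many queries* if there are $\varepsilon,\gamma>0$ such that every $\varepsilon$-tester makes $\Omega(|D|^\gamma)$ queries on some family of databases $D$ of unbounded size.

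## 3 Set-Acyclicity

Let $A$ be a non-empty database. A set $Y$ is *guarded* if $Y\subseteq[F]$ for some $F\in A$. A guarded set is a *key* if it contains $[F']$ for some $F'\in A$, and a *port* otherwise. The empty set is a port, and ports have at most $r-1$ elements.

A set $X\subseteq\mathrm{adom}(A)$ is *closed* if $[F]\subseteq X$ whenever $X\cap[F]$ is a key. In particular, ports are closed. The *cell* $\mathrm{cl}(F)$ is the least closed superset of $[F]$. It is obtained from $[F]$ by *closure steps*, each of which adds a set $[F']$ that meets the current set in a key.

We use three simple facts throughout. If $[F']\subseteq\mathrm{cl}(F)$, then $\mathrm{cl}(F')\subseteq\mathrm{cl}(F)$. If $[F']\subseteq[F]$, then $\mathrm{cl}(F')=\mathrm{cl}(F)$. Finally, a homomorphism $h$ maps keys to keys, and hence maps $\mathrm{cl}(F)$ into $\mathrm{cl}(h(F))$.

**Definition 3.1.** A *join sequence* for $V\subseteq\mathrm{adom}(A)$ is a sequence $(X_1,F_1),\dots,(X_m,F_m)$ with $F_j\in A$ and $X_j\subseteq V\cap\mathrm{cl}(F_j)$ such that, with $Y_j=X_j\cap(X_1\cup\dots\cup X_{j-1})$,

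1. every fact of $A[V]$ has all its constants in some $X_j$;
2. for every $j>1$ there is a $p(j)<j$ with $Y_j\subseteq X_{p(j)}\cap[F_j]$.

The database $A$ is *set-acyclic* if $\mathrm{adom}(A)$ has a join sequence.

Informally, a tester enters $X_j$ by completing $Y_j$ to $F_j$ and then follows keys. Taking $X_j=[F_j]$ gives the running intersection property, so α-acyclic databases are set-acyclic. The converse holds if no $[F']$ is properly contained in another $[F]$, since then $\mathrm{cl}(F)=[F]$. Proposition 5.7 gives a polynomial-time recognition algorithm, which also verifies the negative claims in the next example.

**Example 3.2.** The CQ (1) consists of one cell and is set-acyclic. So is a 4-cycle with unary atoms on two adjacent variables. With unary atoms on two opposite variables only, the 4-cycle has two cells. They form an α-acyclic hypergraph, but their intersection lies in no atom, and the CQ is not set-acyclic. Now consider the rules
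$$P(v)\leftarrow \mathsf M(x)\wedge\mathsf R(x,y)\wedge\mathsf S(x,z)\wedge\mathsf T(y,z,v),\qquad P(v)\leftarrow P(u)\wedge\mathsf E(u,v).$$
With $\mathsf{goal}\leftarrow P(v)\wedge\mathsf E'(v,w)$, all expansions are set-acyclic and none is α-acyclic. With $\mathsf{goal}\leftarrow P(v)\wedge\mathsf M'(x)\wedge\mathsf R'(x,y)\wedge\mathsf S'(x,z)\wedge\mathsf T'(y,z,v)$, no expansion is set-acyclic, although the EDB part of every rule body is.

Our main results are as follows.

**Theorem 3.3.** *For a Boolean frontier-guarded Datalog program $\Pi$, the following are equivalent on set databases:*

1. *falsity of $\Pi$ is constant query testable with one-sided error;*
2. *falsity of $\Pi$ is constant query testable with two-sided error;*
3. *$\Pi$ is a union of set-acyclic CQs.*

*If they fail, then testing with one-sided error needs polynomially many queries. It is decidable whether they hold.*

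**Theorem 3.4.** *Let $Q$ be a UCQ whose disjuncts are cores, none of which maps homomorphically to another. If all disjuncts are set-acyclic, then falsity of $Q$ is testable on set databases with one-sided error and $\mathrm{poly}(1/\varepsilon)$ queries. Otherwise testing needs polynomially many queries, even with two-sided error.*

We restate Condition 3 in terms of the *unravelling* $U(D)$ of a database $D$. Its *nodes* are the non-empty sequences $(Y_1,F_1)\cdots(Y_j,F_j)$ with $F_i\in D$, $Y_1=\emptyset$, $Y_i\subseteq[F_i]$ and $Y_{i+1}\subseteq\mathrm{cl}(F_i)$. They form a forest under the prefix order. Such a node carries a copy of $D[\mathrm{cl}(F_j)]$ that shares the copies of $Y_j$ with the parent node and otherwise uses fresh constants. The set $U(D)$ is the union of these copies, and it projects homomorphically to $D$.

**Lemma 3.5.** *(a) If $V$ has a join sequence in $A$ and $h:A\to D$, then there is a homomorphism $A[V]\to U(D)$ that projects to $h$. (b) A query $Q$ is a union of set-acyclic CQs if and only if $D\models Q$ implies $U(D)\models Q$ for all $D$.*

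*Proof.* (a) Let $w_1=(\emptyset,h(F_1))$ and $w_j=w_{p(j)}\,(h(Y_j),h(F_j))$, and map $X_j$ via $h$ into the copy at $w_j$. If $x$ lies in several $X_j$, then $x\in Y_j\subseteq X_{p(j)}$ for all of these but the first. By induction, the maps agree on $x$.

(b) "Only if" follows from (a). Conversely, a finite subset of $U(D)$ lies in the union of the copies at a finite prefix-closed set of nodes. That union maps to $D$, and listing its nodes by length gives a join sequence. ∎

## 4 Upper Bounds

### 4.1 Conjunctive Queries

We extend the tester of Chen and Yoshida [8] by closure steps.

**Lemma 4.1.** *Falsity of a set-acyclic CQ $C$ is testable with one-sided error and $\mathrm{poly}(1/\varepsilon)$ queries.*

*Proof.* For $F\in C$, $Y\subseteq[F]$ and $t:Y\to\mathrm{adom}(D)$, let $\mathrm{ask}(F,t)$ be the completion query obtained from $F$ by applying $t$ and putting wildcards in the other positions. Let $\#(F,t)$ be its number of completions.

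Fix a join sequence. A *trial* builds maps $g_j$ on $\mathrm{cl}(F_j)$ for $j=1,\dots,m$. It defines $g_j$ on $[F_j]$ by the answer to $\mathrm{ask}(F_j,g_{p(j)}|_{Y_j})$, using the empty map for $j=1$. It then follows a fixed sequence of closure steps, extending $g_j$ from $X$ to $X\cup[F]$ by the answer to $\mathrm{ask}(F,g_j|_{X\cap[F]})$. The trial is abandoned if an answer is missing or conflicts with a repeated variable. At the end, the tester checks by size queries whether $\bigcup_j g_j|_{X_j}$ is a homomorphism, and rejects if it is. The error is thus one-sided.

Let $D$ be $\varepsilon$-far. Take a maximal set $\mathcal H$ of homomorphisms $C\to D$ whose images pairwise share no fact. Deleting these images falsifies $C$, so $|\mathcal H|>\varepsilon|D|/|C|$. Put $\beta=\varepsilon/(2^r|C|^2)$. As long as there is a pair $(F,t)$ such that the number of members of $\mathcal H$ extending $t$ is positive but below $\beta\cdot\#(F,t)$, discard these members. Each pair is used at most once, and $\sum_t\#(F,t)\le|D|$ for fixed $F$ and $Y$. So at most $\beta2^r|C||D|=\varepsilon|D|/|C|$ members are discarded, and $\mathcal H$ stays non-empty.

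Now suppose that $t$ is a restriction of some $h\in\mathcal H$. With probability at least $\beta$, the query $\mathrm{ask}(F,t)$ returns $h'(F)$ for an $h'\in\mathcal H$ that extends $t$. If the domain of $t$ is a key, then the images of $h$ and $h'$ share a fact, so $h'=h$.

Hence, with probability at least $\beta^{\ell}$, where $\ell$ is the number of completion queries in a trial, every $g_j$ is the restriction of a single member of $\mathcal H$. As in Lemma 3.5, the maps $g_j|_{X_j}$ are compatible, so their union is a homomorphism. It suffices to run $\lceil2\beta^{-\ell}\rceil$ trials. ∎

### 4.2 Recursion

Adler et al. [1, Section 4.3] handle one particular program by cutting at a thin distance layer. The same idea works for every frontier-guarded program if distances are replaced by derivation rounds. We allow weights because the lower bound will need them.

**Lemma 4.2.** *For every frontier-guarded program $\Pi$ there is a constant $c$ with the following property. If $D\not\models\Pi^T$ and $\nu$ assigns non-negative weights to the facts of $D$, then some $E\subseteq D$ satisfies $\nu(E)\le c\,\nu(D)/T$ and $D\setminus E\not\models\Pi$.*

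*Proof.* Let $c$ be the number of possible IDB facts over $r$ constants, and write $I_t$ for $I_t(D)$. Let $E_t$ consist of those $F\in D$ for which some fact of $I_{t+1}\setminus I_t$ has all its constants in $[F]$. Each $F$ lies in at most $c$ of the sets $E_t$. So $\nu(E_t)\le c\,\nu(D)/T$ for some $t$ with $0\le t<T$.

We show by induction on derivations that every IDB fact derived on $D\setminus E_t$ lies in $I_t$. If the IDB premises lie in $I_t$, the conclusion lies in $I_{t+1}$. By frontier-guardedness, its constants lie in $[F]$ for some $F\in D\setminus E_t$. This includes nullary conclusions, since nothing is derived from the empty database. As $F\notin E_t$, the conclusion lies in $I_t$. Finally, $\mathsf{goal}\notin I_t$. ∎

**Theorem 4.3.** *If a frontier-guarded program $\Pi$ is a union of set-acyclic CQs, then its falsity is constant query testable with one-sided error.*

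*Proof.* Let $T=\lceil2c/\varepsilon\rceil$, and let $B_1,\dots,B_\ell$ be the disjuncts of $\Pi^T$. Choose set-acyclic $C_i\to B_i$ with $C_i\models\Pi$. Run an $\varepsilon/(2\ell)$-tester for every $C_i$, and reject if one of them does. Rejection implies $D\models\Pi$.

Suppose that $D$ is $\varepsilon/(2\ell)$-far for no $C_i$. Then deleting at most $\varepsilon|D|/2$ facts falsifies all $C_i$, and thus $\Pi^T$. By Lemma 4.2 with unit weights, deleting at most $\varepsilon|D|/2$ further facts falsifies $\Pi$. So $D$ is not $\varepsilon$-far. ∎

## 5 Lower Bounds

The goal of this section is the following theorem.

**Theorem 5.1.** *Let $Q$ be a query that is not a union of set-acyclic CQs. On set databases:*

1. *testing falsity of $Q$ with one-sided error needs polynomially many queries;*
2. *if $Q$ is a UCQ, the same holds with two-sided error;*
3. *if $Q$ is defined by a frontier-guarded program, its falsity is not constant query testable, even with two-sided error.*

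Throughout, $A$ is a non-empty database with $n$ constants and $N$ ports. The proofs of Lemmas 5.3, 5.4 and 5.8 are in Appendix A.

### 5.1 Covers

**Definition 5.2.** A *cover* $W$ of $A$ consists of disjoint finite sets $W_x$ for $x\in\mathrm{adom}(A)$ and, for each guarded $Y$, a non-empty set $W(Y)$ of maps $s$ on $Y$ with $s(x)\in W_x$. We write $W(F)$ for $W([F])$ and require:

- **(C1)** For guarded $Y\subseteq Y'$, restriction maps $W(Y')$ onto $W(Y)$ with fibres of equal size. This size is $1$ if $Y$ is a key.
- **(C2)** Every $s\in W(F)$ extends to a map $\bar s$ on $\mathrm{cl}(F)$ such that $\bar s|_Y\in W(Y)$ for all guarded $Y\subseteq\mathrm{cl}(F)$.

We identify $W$ with the set database $\{s(F):F\in A,\ s\in W(F)\}$, which projects homomorphically to $A$. The *profile* of $W$ is the function $Y\mapsto|W(Y)|$.

The guarded sets of $W$ are the sets $s(Y)$ with $s\in W(Y)$, and $s(Y)$ is a key exactly if $Y$ is. Applying (C1) to closure steps shows that $\bar s$ is unique and that the cell of $s(F)$ in $W$ is $\bar s(\mathrm{cl}(F))$. Applying (C1) and (C2) node by node gives a homomorphism $U(A)\to W$ that commutes with the projections.

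A *section* is a homomorphism $A\to W$ that projects to the identity. A cover is *packed* if its facts can be partitioned into images of sections. If $A\models Q$ and $W$ is packed, then at least $|W|/|A|$ deletions are needed to falsify $Q$.

The *product* of two covers is the cover with $(W\times W')_x=W_x\times W'_x$ and $(W\times W')(Y)=W(Y)\times W'(Y)$. It maps homomorphically to both factors, its profile is the product of their profiles, and it is packed if both are.

For a closed set $X$, let $Z_X(m)$ consist of $m$ copies of $A$ glued along $X$. It is a cover because $X$ is closed. Its profile is $1$ on subsets of $X$ and $m$ elsewhere, and it is packed if $X$ is a port. Let $Z(L)$ be the product of the covers $Z_X(L)$ over all ports $X$. It is packed and has profile $L^{N-\rho(Y)}$, where $\rho(Y)$ is the number of ports that contain $Y$. We call a cover *balanced* if it has the profile of some $Z(L)$.

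The next lemma produces covers from the secret sharing scheme of Ito, Saito and Nishizeki [14]. A hidden object $h$ is determined by every key, while a port sees only its own part of $h$.

**Lemma 5.3.** *Let $H$ be a finite set with functions $u_x$ on $H$ for $x\in\mathrm{adom}(A)$, and write $u_Y(h)=(u_x(h))_{x\in Y}$. Suppose that non-empty sets $H_F\subseteq H$ for facts $F$, and sets $P_Y$ for ports $Y$, satisfy:*

- **(S1)** *$H_F\subseteq H_{F'}$ whenever $[F']\subseteq\mathrm{cl}(F)$.*
- **(S2)** *$u_Y(H_F)\subseteq P_Y$ whenever $Y\subseteq\mathrm{cl}(F)$. If even $Y\subseteq[F]$, then $u_Y(h)$ is uniform on $P_Y$ for uniform $h\in H_F$.*

*Then there is a cover $W$ whose constants carry values such that:*

- *(a) $|W(F)|=|H_F|\,|H|^{N-1}$, and $W$ is packed if all $H_F$ are equal.*
- *(b) Each $s\in W(F)$ determines an $h_s\in H_F$ such that $\bar s(x)$ has value $u_x(h_s)$ for all $x\in\mathrm{cl}(F)$.*
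- *(c) Let $Y\subseteq[F]$ be a port and $s\in W(F)$ a uniform extension of a given $t\in W(Y)$. Then $h_s$ is uniform among those $h\in H_F$ for which $u_Y(h)$ lists the values of $t$.*

**Lemma 5.4.** *(a) For every cover $W$ of $A$ there is a cover $W'$ such that $W\times W'$ is balanced. (b) A balanced cover of a cover of $A$ is a cover of $A$.*

### 5.2 Covers without Small Witnesses

We show that all small witnesses that do not map to $U(A)$ can be destroyed by passing to a cover.

**Theorem 5.5.** *If $Q$ is a UCQ and $U(A)\not\models Q$, then $A$ has a balanced cover $W$ with $W\not\models Q$.*

Let $\emptyset\ne V\subseteq\mathrm{adom}(A)$. The *trace* of a fact $F$ is $\mathrm{cl}(F)\cap V$. Let $\mathcal F$ be a family of inclusion-maximal traces. For $X\in\mathcal F$, let $\partial X$ be the set of elements of $X$ that lie in another member of $\mathcal F$. We call $X$ an *ear* if

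1. $\partial X$ is contained in a single other member of $\mathcal F$, and
2. $\partial X\subseteq[F]$ for some fact $F$ with trace $X$.

Start with all maximal traces and remove ears one at a time. We call $V$ *stuck* if some such sequence of removals leaves a family with at least two members and no ear. If $V$ is not stuck, we can continue until one member is left. Listing this member first, followed by the ears in reverse order of removal, gives a join sequence for $V$.

**Lemma 5.6.** *If $V$ is stuck, then $A$ has a cover $W$ that admits no map $g$ on $V$, with $g(x)\in W_x$, that sends every trace into a cell of $W$.*

*Proof.* Let $\mathcal F$ be the remaining family. For every fact $F$, the set $\mathrm{cl}(F)\cap\bigcup\mathcal F$ lies in a single member of $\mathcal F$. This is true initially, and by Condition 1 it is preserved when an ear is removed.

We associate with each $X\in\mathcal F$ an equation over $\mathbb F_3$:
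$$\sum_{v\in\partial X}\lambda_{X,v}\,h(v)=b_X .$$
Choose the coefficients to be non-zero, with $\sum_X\lambda_{X,v}=0$ for each $v$. This is possible since a variable that occurs at all occurs at least twice: use pairs $(1,-1)$ and at most one triple $(1,1,1)$. Let $b_X=1$ for one $X$ and $b_X=0$ for all others. The equations sum to $0=1$, so the system has no solution.

Call $X$ *exposed* if it violates Condition 1. Let $B_X=\partial X$ if $X$ is exposed, and $B_X=X$ otherwise. In both cases $X$ is the only member of $\mathcal F$ that contains $B_X$. A fact $F$ is *bound* to $X$ if $B_X\subseteq\mathrm{cl}(F)$. By the first paragraph, each fact is bound to at most one $X$.

We apply Lemma 5.3 with $H=\mathbb F_3^{\mathrm{adom}(A)}$ and $u_x(h)=h(x)$. If $F$ is bound to $X$, let $H_F$ be the solution set of the equation of $X$. It is non-empty because $\partial X\ne\emptyset$, as $X$ is not an ear. If $F$ is unbound, let $H_F=H$. Condition (S1) holds since $[F']\subseteq\mathrm{cl}(F)$ implies $\mathrm{cl}(F')\subseteq\mathrm{cl}(F)$. For (S2), let $Y$ be a port.

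- Suppose that $Y\supseteq\partial X$ for an exposed $X$. Then every $F$ with $Y\subseteq\mathrm{cl}(F)$ is bound to $X$. So (S2) holds with $P_Y$ the set of solutions in $\mathbb F_3^Y$ of the equation of $X$.
- Otherwise let $P_Y=\mathbb F_3^Y$. It suffices to show that $\partial X\not\subseteq Y$ whenever $Y\subseteq[F]$ and $F$ is bound to $X$, since the equation then has a non-zero coefficient outside $Y$. For exposed $X$ this is the case assumption. If $X$ is not exposed, then the trace of $F$ contains $X$ and so equals $X$. Since $X$ violates Condition 2, we have $\partial X\not\subseteq[F]$.

Suppose that the resulting cover admits a map $g$ as in the statement. For $X\in\mathcal F$, the set $g(X)$ lies in a cell $\bar s(\mathrm{cl}(F))$. Then $X\subseteq\mathrm{cl}(F)$ and $g|_X=\bar s|_X$. So $F$ is bound to $X$, and by Lemma 5.3(b) the values of $g$ satisfy the equation of $X$. They thus solve the whole system, a contradiction. ∎

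**Proposition 5.7.** *The following are equivalent: (i) $A$ is set-acyclic; (ii) every cover of $A$ has a section; (iii) $\mathrm{adom}(A)$ is not stuck. They hold for every core $A$ with $A\to U(A)$.*

*Proof.* Lemma 3.5(a) and the map $U(A)\to W$ show that (i) implies (ii). Sections map cells into cells, so (ii) implies (iii) by Lemma 5.6. We saw above that (iii) implies (i). If $A$ is a core with $A\to U(A)$, then $A\to U(A)\to W\to A$ is an automorphism. Precomposing $A\to W$ with its inverse gives a section. ∎

In particular, greedy ear removal decides set-acyclicity in polynomial time.

Lemma 5.6 only excludes witnesses that project injectively. To exclude the others we iterate it, with a pigeonhole argument in the style of Hubička, Konečný and Nešetřil [13].

*Proof of Theorem 5.5.* Let $W_0=A$. Given $W_i$, take the product of the covers of $W_i$ that Lemma 5.6 provides for all its stuck sets, and balance it by Lemma 5.4(a). Call the result $W_{i+1}$. By Lemma 5.4(b), every $W_i$ is a cover of $A$.

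Let $k$ bound the number of variables in a disjunct of $Q$, and let $m=2^k+k^2+1$. Take a non-empty $V\subseteq\mathrm{adom}(W_m)$ with $|V|\le k$, and let $V_i$ be its projection to $W_i$. At level $i$, record the pairs from $V$ that are identified in $W_i$, and the subsets of $V$ whose projection lies in a cell of $W_i$. Both records can only grow as $i$ decreases. So they coincide at two consecutive levels $i+1$ and $i$.

The projection $V_{i+1}\to V_i$ is then a bijection, and its inverse sends every trace on $V_i$ into a cell of $W_{i+1}$. If $V_i$ were stuck, composing this inverse with the homomorphism from $W_{i+1}$ to its factor for $V_i$ would contradict Lemma 5.6. So $V_i$ has a join sequence in $W_i$, and Lemma 3.5(a) gives $W_m[V]\to W_i[V_i]\to U(A)$.

It follows that $W_m\not\models Q$. Balancing $W_m$ as a cover of $A$ gives a database that maps to $W_m$ and so also falsifies $Q$. ∎

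### 5.3 What a Tester Sees

A *script* is a sequence of steps $(p(j),Y_j,F_j)$ for $j=1,\dots,m$. Writing $X_0=\emptyset$ and $X_j=\mathrm{cl}(F_j)$, we require that $F_j\in A$, that $0\le p(j)<j$, and that $Y_j\subseteq X_{p(j)}\cap[F_j]$ is a port. The *nodes* $0,\dots,m$ form a tree with parent function $p$. Node $j$ contains the *points* $(j,x)$ for $x\in X_j$, where $(j,x)$ is identified with $(p(j),x)$ if $x\in Y_j$.

A *random realization* of a script in a cover $D$ is a sequence of maps $s_j$ on $X_j$, with $s_0$ empty. For $j\ge1$, choose $s\in D(F_j)$ uniformly among the extensions of $s_{p(j)}|_{Y_j}$, and put $s_j=\bar s$. This assigns a constant to each point.

The realization is *free* if the constants of two points that share no node never lie in a common fact. Distinct points then have distinct constants. Moreover, any set of points whose constants form a guarded set lies in a single node. Indeed, the nodes containing a point form a subtree, and pairwise intersecting subtrees have a common node.

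**Lemma 5.8.** *For every prime $q$ there is a packed cover $G_q$ of $A$ with $q\le|G_q|\le q^{O(1)}$ and the following property. For every cover $W$ and every script with at most $k$ steps, a random realization in $W\times G_q$ is free with probability at least $1-6(kn)^2/q$.*

Let $D=W\times G_q$, and put $d(Y,F)=|D(F)|/|D(Y)|$ for $Y\subseteq[F]$. We name the constants of $D$ by a uniformly random injection into a large finite set.

We compare $D$ with an *ideal oracle* that depends only on $A$, the profile of $D$ and the set of names. It maintains a script, initially empty, and hands out points under distinct random names. If the points used in a query lie in no single node, it reports that there are no completions. Otherwise they are the points $(j,x)$, $x\in Y$, of a first such node $j$. A fact $F\in A$ *matches* if it is a completion of the query in which each $(j,x)$ is replaced by $x$.

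- A size query is answered by the sum of $d(Y,F)$ over all matching $F$.
- For a completion query, the oracle picks a matching $F$, if there is one, with probability proportional to $d(Y,F)$. If $Y$ is a key, it returns the copy of $F$ in node $j$. If $Y$ is a port, it appends the step $(j,Y,F)$ and returns the copy of $F$ in the new node.

**Lemma 5.9.** *The runs of a $k$-query tester on $D$ and on the ideal oracle can be coupled so that, with probability at least $1-6(kn)^2/q$, they coincide and all constants returned belong to one free realization of a script.*

*Proof.* Run the tester on the ideal oracle, and extend a random realization in $D$ whenever the script grows. The oracle never looks at the realization. Conditioned on the final script, it is therefore a random realization of that script. By Lemma 5.8 it is free with the stated probability, and then so are its initial parts.

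Suppose that the realization is free before some query. If the points used lie in no single node, their constants lie in no fact of $D$. Otherwise the completions in $D$ are the facts $s(F)$ where $F$ matches and $s\in D(F)$ extends $s_j|_Y$. There are $d(Y,F)$ of these for each $F$. If $Y$ is a key, then $[F]\subseteq X_j$ and $s$ is a restriction of $s_j$. If $Y$ is a port, a uniform choice of $s$ is exactly the next step of the realization.

So the ideal answer, read through the realization, is distributed like the true answer. In both runs, newly seen constants receive uniformly random unused names. ∎

### 5.4 Proof of Theorem 5.1

By Lemma 3.5(b), we can fix an $A$ with $A\models Q$ and $U(A)\not\models Q$. Let $\varepsilon=1/(3|A|)$, so that every packed cover of $A$ is $\varepsilon$-far.

**Point 1.** Let $D=G_q$, which is the case $W=A$ above. Suppose that a one-sided tester makes at most $k$ queries on every naming of $D$, where $6(kn)^2/q<2/3$. By Lemma 5.9, some rejecting run sees only constants of a free realization $s_0,\dots,s_m$. Let $K$ be the set of all constants of this realization.

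Obtain $D'$ from $D$ by replacing, in each fact, the constants outside $K$ by fresh constants private to that fact. Every query of the run has equally many completions in $D'$ as in $D$, and the returned facts are unchanged. So the run has positive probability on $D'$.

The pairs $(s_j(X_j),s_j(F_j))$, followed by $([F],F)$ for all $F\in D'$, form a join sequence of $D'$. Indeed, the facts used by the closure steps inside $s_j(X_j)$ are unchanged. By freeness, $s_j(X_j)$ meets the earlier sets in $s_j(Y_j)$. Each $[F]$ meets the earlier sets in $[F]\cap K$, which is guarded in $D$ and so lies in one $s_j(X_j)$.

Since $D'\to A$, Lemma 3.5(a) gives $D'\to U(A)$, and so $D'\not\models Q$. This contradicts one-sidedness. Hence $k=\Omega(\sqrt q)$, while $|D|\le q^{O(1)}$.

**Point 2.** By Theorem 5.5, some cover $W\not\models Q$ has the profile of a $Z(L)$. Let
$$D_0=W\times G_q,\qquad D_1=Z(L)\times G_q.\tag{2}$$
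Then $D_0\not\models Q$, the cover $D_1$ is packed, and both have the same ideal oracle. By Lemma 5.9, the acceptance probabilities of a $k$-query tester on them differ by at most $12(kn)^2/q$. So $k=\Omega(\sqrt q)$. As $W$ does not depend on $q$, we have $|D_0|=|D_1|\le q^{O(1)}$.

**Point 3.** Let $\Pi$ define $Q$, and assume that there is an $\varepsilon$-tester with $k$ queries. Theorem 5.5 only lets us falsify some $\Pi^T$. We remove the remaining derivations by deleting facts that the tester is unlikely to meet, and then repair the answers to size queries.

Let $\eta>0$ and $\delta_i=2^{(r+1)(r-i)}\eta$ for $0\le i\le r$. Choose $\eta$ so small and $q$ so large that
$$6(kn)^2/q+(k+1)2^r|A|\eta+k(\eta+\delta_0)<1/6.\tag{3}$$
A *probe* consists of a script with at most $k$ steps, a node $j$, a fact $F\in A$ and a set $Y\subseteq X_j\cap[F]$. The number $J$ of probes depends only on $A$ and $k$. Let $T\ge cJ/\eta^2$, with $c$ from Lemma 4.2. Apply Theorem 5.5 to $\Pi^T$, and define $D_0$ and $D_1$ by (2).

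*Deleting.* Each probe defines a random fact $s(F)$ of $D_0$: take a random realization of the script and a uniform extension $s\in D_0(F)$ of $s_j|_Y$. Let $\nu$ be the sum of these $J$ distributions. Lemma 4.2 gives a set $E$ with $\nu(E)\le\eta^2$ and $D_0\setminus E\not\models\Pi$.

For $Y\subseteq[F]$ and $t\in D_0(Y)$, call $(t,F)$ *intact* if at most an $\eta$-fraction of the facts $s(F)$ with $s$ extending $t$ lie in $E$. If $Y$ is a key, this says that the only such fact survives. Fix a script with at most $k$ steps. By Markov's inequality and a union bound, all pairs $(s_j|_Y,F)$ of its random realization are intact with probability at least $1-(k+1)2^r|A|\eta$.

*Padding.* Let $d^*(Y,F)=\lfloor(1+\delta_{|Y|})\,d(Y,F)\rfloor$ for ports $Y$, and $d^*(Y,F)=1$ for keys. Start from $D_0\setminus E$. For each $F\in A$, go through the ports $Y\subseteq[F]$ by decreasing size. For each intact $(t,F)$ with $t\in D_0(Y)$, add *dummy* facts $s(F)$, where $s$ extends $t$ by fresh constants. Stop once at least $d^*(Y,F)$ facts $s(F)$, dummy or not, have $s$ extending $t$.

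In the end there are exactly $d^*(Y,F)$ such facts. To see this, note that the only other dummies that count for $t$ were added for pairs $(t',F)$, where $t'$ extends $t$ to a larger port $Y'$. Each such pair received at most $(\delta_{|Y'|}+\eta)\,d(Y',F)$ dummies. Summing over $t'$ and over fewer than $2^r$ sets $Y'$ gives at most
$$2^{r+1}\delta_{|Y|+1}\,d(Y,F)=\delta_{|Y|}\,d(Y,F).$$
So the target has not been exceeded when $(t,F)$ is treated.

Call the result $D_0^*$. Define $D_1^*$ from $D_1$ in the same way, with $E=\emptyset$. Every dummy of $D_0^*$ can be folded onto a surviving fact, so $D_0^*\to D_0\setminus E$ and $D_0^*\not\models\Pi$. The database $D_1^*$ contains $D_1$ and has $\sum_Fd^*(\emptyset,F)\le2|D_1|$ facts. It is therefore $\varepsilon$-far.

*Comparing.* Modify the ideal oracle to use $d^*$ for size queries. Couple it with a randomly named $D_i^*$ as in Lemma 5.9, through a random realization in $D_i$. Suppose that the realization is free and all its pairs are intact. The old constants of a dummy form a port of $D_i$, so dummies only complete queries on ports that lie in one node. All size queries are therefore answered correctly.

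For a completion query, at most an $\eta$-fraction of the completions in $D_i$ is missing from $D_i^*$, and their number has grown by a factor of at most $1+\delta_0$. So the two uniform distributions are at total variation distance at most $\eta+\delta_0$.

By (3), the coupling fails with probability less than $1/6$ for each $i$. Hence the acceptance probabilities on $D_0^*$ and $D_1^*$ differ by less than $1/3$, a contradiction. ∎

Theorems 4.3 and 5.1 prove Theorem 3.3 except for decidability, which is Proposition 6.1 below.

*Proof of Theorem 3.4.* Let $Q$ have $\ell$ disjuncts. If all are set-acyclic, apply Lemma 4.1 to each with parameter $\varepsilon/\ell$. Otherwise let $A$ be a disjunct that is not. By Proposition 5.7, $A$ does not map to $U(A)$. No other disjunct does, since it would then map to $A$. So $U(A)\not\models Q$, and Theorem 5.1(2) applies. ∎

## 6 Decidability and Bag Semantics

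The following is proved in Appendix B.

**Proposition 6.1.** *It is decidable whether a frontier-guarded program is a union of set-acyclic CQs.*

In a bag database, facts are counted with their multiplicities in $|D|$, in deletions and in both kinds of queries.

**Corollary 6.2.** *For a Boolean frontier-guarded program $\Pi$, falsity of $\Pi$ is constant query testable on bag databases if and only if $\Pi$ is a union of α-acyclic CQs. This holds both for one-sided and for two-sided error.*

*Proof.* Obtain $\Pi^+$ by appending a fresh variable to every EDB atom. For a bag $B$, let $B^+$ be the set database in which the $i$-th copy of each fact $F$ receives the identifier $(F,i)$ as its last argument.

Dropping the last column turns any set input for $\Pi^+$ into a bag input for $\Pi$ with the same size, truth value and distance. Queries to that bag are queries with a wildcard in the last position. Conversely, a query to $B^+$ with a wildcard in the last position is simulated on $B$. The identifier of a returned fact is sampled after a size query for its multiplicity. All other queries can be answered without access to $B$. So $\Pi$ is testable on bags exactly if $\Pi^+$ is testable on sets, with the same kind of error.

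If $\Pi$ is the union of α-acyclic CQs $C$, then $\Pi^+$ is the union of the α-acyclic CQs $C^+$. Conversely, let $\Pi^+$ be a union of set-acyclic CQs, and let $A\models\Pi$. Then $U(A^+)\models\Pi^+$. Every fact of $A^+$ has a private constant, so each node of $U(A^+)$ carries a single fact. Its finite prefix-closed parts are therefore α-acyclic, and one of them satisfies $\Pi^+$. Dropping its identifiers gives an α-acyclic $C\to A$ with $C\models\Pi$. Now apply Theorem 3.3. ∎

For a monadic $\Pi$, Adler et al. [1, Section 5] construct an α-acyclic monadic program that is contained in $\Pi$ and agrees with it on α-acyclic databases. Also, the expansions of α-acyclic monadic programs are α-acyclic. The condition of Corollary 6.2 is thus their condition that $\Pi$ be equivalent to an α-acyclic monadic program.

## 7 Conclusion

On set databases, set-acyclicity determines which Boolean frontier-guarded programs are constant query testable, and two-sided error adds none. Both questions of [1] about set semantics are thereby answered. The bag lower bounds carry over exactly for the programs that are not unions of set-acyclic CQs, and the CQ (1) separates the two semantics.

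For unrestricted Datalog, our criterion remains necessary for one-sided testability by Theorem 5.1(1), but it is not sufficient. The query that asks for an odd cycle of $\mathsf M$-marked vertices is a union of one-cell CQs. On fully marked cubic graphs its falsity is bipartiteness, which is not constant query testable [12]. A classification for all of Datalog, or for conjunctive regular path queries, remains open. We have also not determined the best two-sided lower bound for recursive programs, where ours is only superconstant, or the complexity of the problem in Proposition 6.1.

## A Proofs for Section 5

*Proof of Lemma 5.3.* Make $H$ a cyclic group in any way. Consider tuples $z=(z_{Y'})$ of elements of $H$, called *shares*, indexed by the ports $Y'$. Let $\Sigma z$ be their sum, and define
$$\sigma_z(x)=\bigl(x,\ u_x(\Sigma z),\ (z_{Y'})_{Y'\not\ni x}\bigr).$$
The second component is the value of this constant. For $Y\subseteq[F]$ let $W(Y)=\{\sigma_z|_Y:\Sigma z\in H_F\}$. The map $\sigma_z|_Y$ records $u_Y(\Sigma z)$ and the shares $z_{Y'}$ with $Y\not\subseteq Y'$.

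Let $z$ be uniform subject to $\Sigma z\in H_F$. We claim that $W(Y)$ does not depend on $F$ and that $\sigma_z|_Y$ is uniform on it.

- If $Y$ is a key, it lies in no port, so $\sigma_z|_Y$ records all of $z$. All facts that contain $Y$ have the same cell, and hence the same $H_F$ by (S1).
- If $Y$ is a port, the share $z_Y$ is not recorded. So the recorded shares are uniform and independent of $\Sigma z$, and $u_Y(\Sigma z)$ is uniform on $P_Y$ by (S2).

Restriction thus carries uniform distributions to uniform distributions, and it is injective between keys. This is (C1).

For (C2), extend $s=\sigma_z|_{[F]}$ to $\bar s=\sigma_z|_{\mathrm{cl}(F)}$. Its restriction to a port $Y\subseteq\mathrm{cl}(F)$ lies in $W(Y)$ by (S2). If $Y\subseteq\mathrm{cl}(F)\cap[F']$ is a key, then $[F']\subseteq\mathrm{cl}(F)$, and the restriction lies in $W(Y)$ by (S1).

The set $W(F)$ is in bijection with $\{z:\Sigma z\in H_F\}$, which gives the count in (a). If all $H_F$ are equal, the maps $\sigma_z$ for these $z$ are sections that partition the facts. Statement (b) holds with $h_s=\Sigma z$, and (c) follows from the independence noted for ports. ∎

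*Proof of Lemma 5.4.* (a) We first equalize the numbers $|W(F)|$. They depend only on $\mathrm{cl}(F)$: if $\mathrm{cl}(F)=\mathrm{cl}(F')$, then $s\mapsto\bar s|_{[F']}$ is a bijection from $W(F)$ to $W(F')$, by uniqueness of extensions.

For a cell $X$, let $Z^*_X(m)$ be the cover from Lemma 5.3 with $|H|=m$ and constant functions $u_x$, where $H_F=H$ if $\mathrm{cl}(F)\subseteq X$ and $H_F$ is a fixed singleton otherwise. Up to a factor common to all facts, the product with $Z^*_X(m)$ multiplies $|W(F)|$ by $m$ for exactly the facts with $\mathrm{cl}(F)\subseteq X$. In the same sense, the product with $Z_X(m)$ divides these numbers by $m$.

By downward induction on inclusion, choose positive rationals $\theta_X$ for the cells such that $\prod_{X\supseteq\mathrm{cl}(F)}\theta_X=1/|W(F)|$ for all $F$. For each $X$, write $\theta_X=a/b$ and multiply $W$ by $Z^*_X(a)\times Z_X(b)$. Now all $|W(F)|$, and hence $|W(Y)|$ for all keys $Y$, have a common value $M$.

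Next choose positive rationals $\theta_Y$ for the ports such that $\prod_{Y'\supseteq Y}\theta_{Y'}=M/|W(Y)|$ for all ports $Y$. Choose an integer $L$ such that all $L/\theta_Y$ are integers, and multiply by $Z_Y(L/\theta_Y)$ for every port $Y$. The profile again has a common value $M'$ on keys, and its value on a port $Y$ is $M'/L^{\rho(Y)}$. Its value on $\emptyset$ is $1$, so $M'=L^N$. This is the profile of $Z(L)$.

(b) Let $W$ be a cover of $A$ and $W'$ a balanced cover of $W$. Over a guarded set $Y$ of $A$, take the maps $t\circ s$ with $s\in W(Y)$ and $t\in W'(s(Y))$. The number of ports of $W$ that contain $s(Y)$ is the sum of $|W(Y')|/|W(Y)|$ over the ports $Y'\supseteq Y$ of $A$. It does not depend on $s$. Since $W'$ is balanced, neither does $|W'(s(Y))|$. So (C1) follows from (C1) for $W$ and $W'$. For (C2), compose the two extensions. ∎

*Proof of Lemma 5.8.* The construction is modelled on orthogonality graphs over finite fields, see [3]. A *frame* on $S\subseteq\mathrm{adom}(A)$ is a family $(a_x,b_x)_{x\in S}$ of pairs of vectors in $\mathbb F_q^{\,n+2r}$ with $\langle b_x,a_x\rangle=1$, and $\langle b_x,a_y\rangle=0$ for $x\neq y$.

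An invertible matrix $g$ acts on frames by $(a,b)\mapsto(ga,g^{-\top}b)$. The space is the direct sum of the span of the $a_x$ and the subspace $K$ orthogonal to all $b_x$. So the action is transitive on the frames on $S$, and the stabilizer of a frame is $\mathrm{GL}(K)$. This has two consequences. A uniform frame on $\mathrm{adom}(A)$ restricts to a uniform frame on $S$. Moreover, conditioned on that restriction, for $y\notin S$,

- $a_y$ is uniform among the non-zero vectors orthogonal to all $b_x$ with $x\in S$;
- $b_y$ is uniform among the non-zero vectors orthogonal to all $a_x$ with $x\in S$.

Let $G_q$ be the cover from Lemma 5.3 in which $H$ and all $H_F$ are the set of frames on $\mathrm{adom}(A)$, $u_x$ returns $(a_x,b_x)$, and $P_Y$ is the set of frames on $Y$. It is packed and has $|A||H|^N$ facts.

A random realization in $W\times G_q$ projects to a random realization in $G_q$, and it is free if the latter is. So consider $G_q$. By Lemma 5.3(c), the values in node $j$ come from a uniform frame that extends the values already present on $Y_j$. There are at most $kn$ points, and we may assume that $kn\le q$.

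Reveal the points one at a time, in the order of their first nodes. Each new $a$-vector is uniform among the non-zero vectors of a subspace of dimension at least $2r$. It lies in the span of at most $r-1$ given earlier vectors with probability at most $2q^{-r-1}$. Hence, except with probability $2(kn)^rq^{-r-1}\le2/q$, the $a$-vectors of any at most $r$ points are linearly independent.

Now let $e$ and $e'$ be points that share no node, where $e'$ first appears in node $j$ and $e$ appears earlier. Then $e$ is not among the at most $r-1$ points $(j,x)$ with $x\in Y_j$. Condition on $s_0,\dots,s_{j-1}$, and suppose that $a_e$ is outside the span of the $a$-vectors of these points. Then $\langle\cdot,a_e\rangle$ is a non-zero functional on the subspace from which $b_{e'}$ is drawn. So $\langle b_{e'},a_e\rangle\in\{0,1\}$ has probability at most $4/q$.

If the constants of $e$ and $e'$ lie in a common fact, then their values belong to one frame by Lemma 5.3(b), and this inner product is $0$ or $1$. The realization thus fails to be free with probability at most $2/q+4(kn)^2/q\le6(kn)^2/q$. ∎

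## B Proof of Proposition 6.1

We use two known results on monadic second-order logic (MSO).

- Satisfiability of MSO sentences, with quantification over sets of constants and sets of facts, is decidable on the databases of any given treewidth [9].
- The *iteration* $\mathfrak M^*$ of a structure $\mathfrak M$ is the tree of finite sequences over $\mathfrak M$. The children of each sequence form a copy of $\mathfrak M$, and a *clone* predicate marks the sequences whose last two entries are equal. By Muchnik's theorem [18], from an MSO sentence $\varphi$ one can compute an MSO sentence $\psi$ such that, for all $\mathfrak M$, $\mathfrak M^*\models\varphi$ if and only if $\mathfrak M\models\psi$.

Every $D\models\Pi$ receives a homomorphism from an expansion of $\Pi$. Expansions have treewidth at most the maximum number $w$ of variables in a rule. By the proof of Lemma 3.5(b), $\Pi$ is thus a union of set-acyclic CQs if and only if no $D$ of treewidth at most $w$ satisfies $D\models\Pi$ and $U(D)\not\models\Pi$.

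The first of these conditions is expressible in MSO. It says that every set of guarded IDB facts that is closed under the rules contains $\mathsf{goal}$, and a guarded relation can be coded by finitely many sets of facts.

For the second condition, let $\mathfrak M$ have as elements the constants of $D$ and the pairs $(Y,F)$ with $F\in D$ and $Y\subseteq[F]$. Binary relations link $(Y,F)$ to the arguments of $F$. Unary relations record the relation symbol of $F$ and the positions that belong to $Y$. Membership in $\mathrm{cl}(F)$ is MSO-definable in $\mathfrak M$.

The nodes of $U(D)$ form a definable subset of $\mathfrak M^*$, because among the children of a node $v$ ending in $(Y,F)$, the clone identifies $(Y,F)$. Represent the constants of the copy at $v$ by the children $vx$ with $x\in\mathrm{cl}(F)$, and its facts by the children $v(\emptyset,F')$ with $[F']\subseteq\mathrm{cl}(F)$. For $x\in Y$, the element $vx$ is glued to $v'x$, where $v'$ is the parent of $v$. This is definable, since for some position $i$ belonging to $Y$, these two elements are the $i$-th argument of the clone and the $i$-th argument of $v$.

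The equivalence relation generated by gluing is MSO-definable, so $U(D)$ is MSO-interpretable in $\mathfrak M^*$. Hence $U(D)\not\models\Pi$ is an MSO property of $\mathfrak M^*$, and by Muchnik's theorem of $\mathfrak M$. A set of pairs $(Y,F)$ can be coded by $2^r$ sets of facts, so it is also an MSO property of $D$. All translations are effective, and the first result above completes the proof. ∎
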